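\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assu}[theorem]{Assumption}
\renewcommand\thetheorem{\arabic{section}.\arabic{theorem}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SD}{\mathrm{SD}_F}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\rnd}{\mathrm{rnd}}
\newcommand{\upd}{\mathrm{upd}}
\newcommand{\QR}{\mathrm{QR}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\eps}{\epsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}

\title{Federated Low Rank Matrix Completion in a Number of Rounds Independent of the Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
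\maketitle

\begin{abstract}
We study low rank matrix completion (LRMC) when the columns of an $n\times q$ rank-$r$ matrix, $n\le q$, are divided arbitrarily among $\gamma$ nodes that do not share their observed entries. With incoherence $\mu$ and condition number $\kappa$, the AltGDmin algorithm of Abbasi and Vaswani reaches accuracy $\eps$ from order $\kappa^6\mu^2r^2q\log q\log(1/\eps)$ entries, using order $\kappa^2\log(1/\eps)$ rounds of $nr$ numbers each. We give a polynomial-time protocol whose number of rounds does not depend on $\eps$. For $\gamma=O(q/n)$ it needs $O(\log(2\gamma\kappa r))$ rounds and order $\mu^2rq\log q$ entries, which is the optimal sample size even for centralized algorithms. A node exchanges $O(nr)$ numbers over the entire run. We also prove two companion results. (a) With a constant number of nodes and the sample size assumed for AltGDmin, two rounds suffice, with a smaller computation bound than that of AltGDmin. (b) With a constant number of nodes and high accuracy, the number of bits we transmit is optimal up to a constant factor.
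\end{abstract}

\section{Introduction}
This paper asks how much communication is needed for low rank matrix completion (LRMC) in a federated setting. The columns of an unknown matrix belong to different nodes. Each node sees a few entries of its own columns and can talk only to a center. Following Abbasi and Vaswani \cite{AV}, we require that observed entries stay at the nodes and that the center be unable to reconstruct the columns. In all guarantees that we know for this setting, the number of rounds grows without bound as the error tends to zero. We show that this is avoidable, even at the smallest sample size at which recovery is possible.

\subsection{Problem Setup and Notation}
The unknown matrix $X^\star\in\R^{n\times q}$ has rank $r$, with $n\le q$ and $q\ge2$. Each entry is observed independently with probability $p_{tot}$. For an index set $\Omega$, the matrix $M_\Omega$ agrees with $M$ on $\Omega$ and is zero elsewhere. The sample complexity is $nqp_{tot}$.

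\subsubsection{Notation}
Write the SVD as $X^\star=U^\star\Sigma^\star V^\star$ with $V^\star\in\R^{r\times q}$. Let $\kappa$ be the condition number of $\Sigma^\star$, and put $P=U^\star U^{\star\top}$ and $P_\perp=I-P$. We scale the data so that $\|X^\star\|=1$. The algorithms know this scale and $r,\mu,\kappa,p_{tot}$.

Column $k$ of $M$ is $m_k$, and $M_{\cG}$ is the submatrix on a set $\cG\subseteq[q]$ of columns. The norms $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{2,\infty}$ and $\|\cdot\|_{\max}$ are the spectral norm, the Frobenius norm, the largest row norm and the largest absolute entry. The orthonormal QR factor of $M$ is $\QR(M)$. For orthonormal $U_1,U_2$ of equal size, $\SD(U_1,U_2)=\|(I-U_1U_1^\top)U_2\|_F$. The \emph{leverage scores} of the columns of $M$ are the diagonal entries of the projector onto its row space. The letter $C$ denotes absolute constants that may change from line to line.

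\subsubsection{Assumption}
We make the same assumption as \cite{AV}. Our $\mu^2$ is called $\mu$ in much of the literature.

\begin{assu}\label{incoh}
The rows of $U^\star$ have squared norm at most $\alpha:=\mu^2r/n$, and the columns of $V^\star$ have squared norm at most $\beta:=\mu^2r/q$.
\end{assu}

\subsubsection{Federation}
Node $\ell\in[\gamma]$ holds the columns in $\mathcal S_\ell$. The nonempty sets $\mathcal S_\ell$ form an arbitrary partition of $[q]$, fixed before sampling. The corresponding blocks of $X^\star,V^\star$ are $X^\star_\ell,V^\star_\ell$. We assume nothing about the rank, conditioning or incoherence of an individual block. In one \emph{round}, every node sends a message to the center, and the center then broadcasts a message.

\subsection{Related Work}
\begin{table}[t]
\centering
\begin{tabular}{lllll}\toprule
Algorithm & Rounds & Numbers per node & Sample Comp. & Computation\\ \midrule
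AltGDmin \cite{AV} & $\kappa^2\log\frac1\eps$ & $\kappa^2nr\log\frac1\eps$ & $\kappa^6\mu^2r^2q\log q\log\frac1\eps$ & $\kappa^2|\Omega|r^2\log\frac1\eps$\\[3pt]
Factorized GD \cite{Yi}, as listed in \cite{AV} & $\kappa\mu r\log\frac1\eps$ & $\kappa\mu nr^2\log\frac1\eps$ & $\kappa^4\mu^2r^2q\log q$ & $\kappa\mu|\Omega|r^2\log\frac1\eps$\\[3pt]
Centralized \cite{Har2} & $\log\frac r\eps$ iterations & not studied & $\mu^2rq\log q$ & $|\Omega|r\log q\log\frac r\eps$\\[3pt]
Theorem \ref{main}, $\rho=2$ & $\log(2\kappa r)$ & $nr$ & $\mu^2rq\log q$ & polynomial\\[3pt]
Theorem \ref{fast} & $2$ & $nr$ & $\mu^2r^2q(\kappa^2\log q+\log\frac1\eps)$ & $|\Omega|r^2$\\ \bottomrule
\end{tabular}
\caption{Orders of magnitude for constant $\gamma$. Here $|\Omega|$ is the number of observed entries. The first, second and last rows omit the cost of an initial SVD.}
\label{tab}
\end{table}

The theory of centralized LRMC began with nuclear norm minimization \cite{CR,CT}. Its sample complexity is now settled. Hariri \cite{Har1} and Yan et al.\ \cite{Yan} removed the last extra logarithm from the bound of \cite{DC}. Cai, Lu and You \cite{CLY} obtained nonconvex methods whose sample size is linear in $r$ up to logarithms. Hariri \cite{Har2} then gave a fast nonconvex method that uses $O(\mu^2rq\log q)$ entries, and showed that order $\min\{nq,\mu^2rq\log q\}$ entries are necessary \cite[Thm.~32]{Har2}. The iteration counts of these methods grow with $1/\eps$. The Gauss--Newton method of \cite{CLY} needs only $O(\log\log(1/\eps))$ steps after initialization, but each step solves a linear system that couples all the columns.

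The work closest to ours is \cite{AV}, which gave the first guarantee for federated LRMC. Its algorithm, AltGDmin, alternates local least squares with a gradient step at the center. That paper treats $\gamma$ as a constant. Table \ref{tab} compares the guarantees.

Mackey, Talwalkar and Jordan \cite{MTJ} complete blocks of columns separately and combine the results once. Their blocks are drawn at random and therefore inherit incoherence. A federated algorithm cannot choose its blocks. In particular, a column may involve a direction that no other column at its node shares, and then it cannot be completed locally. The strategy of first completing most of a matrix and then repairing the rest appears, in a centralized setting, in Kelner et al.\ \cite{KLLST}.

\subsection{Contributions and Novelty}
Our main result is Theorem \ref{main}. For constant $\gamma$, it improves the main theorem of \cite{AV} in three ways.
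\begin{enumerate}
\item The number of rounds becomes $O(\log(2\kappa r))$ for every $\eps$.
\item The total communication falls from order $\kappa^2nr\log(1/\eps)$ numbers to order $nr$. We also bound the length of these numbers.
\item The sample complexity falls by a factor $\kappa^6r\log(1/\eps)$, to the centralized optimum.
\end{enumerate}
The sample bound alone is known for centralized algorithms. To our knowledge, the first two improvements are new for arbitrary partitions.

The price is that the nodes solve semidefinite programs (SDPs). Theorem \ref{fast} avoids SDPs at a larger sample size. For constant $\gamma$, it improves the sample, round, communication and computation bounds of \cite{AV} together.

\subsection{Organization}
Sec.~\ref{sec:alg} gives the algorithm and the main theorem. Sec.~\ref{sec:disc} discusses them and outlines the proof. Sec.~\ref{sec:proof} derives the theorem from lemmas that are proved in Sec.~\ref{sec:lem}. The two-round variant is in Sec.~\ref{sec:fast} and the lower bound is in Sec.~\ref{sec:low}.

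\section{Federated Subspace Peeling (FedPeel) Algorithm and Guarantees}\label{sec:alg}

\subsection{FedPeel Algorithm}
The algorithm first estimates the column span to constant accuracy. Each node then completes, to high accuracy, those of its columns that it can certify, and reports their span. The reported directions help all nodes in the next round. The number of unknown directions shrinks by a factor $\rho\ge2$ per round, where $\rho$ is a parameter.

Whenever $\sum_ip_i\le p_{tot}$, the nodes can convert their data into independent Bernoulli samples of rates $p_i$. They thin the data to the rate $1-\prod_i(1-p_i)$ of the union, and draw the memberships of each remaining entry from the conditional law. FedPeel uses two samples, $\Omega^{(0)}$ and $\Omega^{(1)}$, of rate $p=p_{tot}/2$.

We need the following operations. Ties are broken by a fixed rule.
\begin{itemize}
\item $\tp_d(F)$ is the $n\times d$ matrix of the top $d$ left singular vectors of $F$, scaled by their singular values and padded with zeros if necessary.
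\item For $F$ with $N$ entries, $\rnd_\zeta(F)$ rounds each entry to the nearest multiple of $\zeta/\sqrt N$. The error is at most $\zeta$ in Frobenius norm. The resulting integers have mean absolute value at most $\|F\|_F/\zeta+1$. By concavity of the logarithm, a prefix code transmits them in $O(N\log(2+\|F\|_F/\zeta))$ bits.
\item For $F,F'\in\R^{n\times r}$, let $\upd_\zeta(F,F')=F+\rnd_\zeta(F'O-F)$, where the orthogonal matrix $O$ minimizes $\|F'O-F\|_F$. Only the rounded increment is transmitted.
\end{itemize}
We also use the factorization norms
\[
\|N\|_{\row}=\min\{\|F\|_F: N=KF,\ \|K\|_{2,\infty}\le1\},\qquad \|N\|_{\col}=\|N^\top\|_{\row},
\]
with arbitrary inner dimension. We have $\|N\|_{\row}\le t$ exactly when $N$ is the off-diagonal block of a positive semidefinite matrix whose first diagonal block has diagonal entries at most $1$ and whose second has trace at most $t^2$. So these are norms, and they can be used in an SDP. By definition,
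\begin{equation}\label{norms}
\|KF\|_{\row}\le\|K\|_{2,\infty}\|F\|_F,\qquad
\|F\Gamma\|_{\col}\le\|F\|_F\|\Gamma^\top\|_{2,\infty},\qquad
\|P_\perp N\|_{\col}\le\|N\|_{\col}.
\end{equation}

\subsubsection{Initialization}
Set
\[
T_0=\lceil\log_\rho(2\gamma\kappa^2r)\rceil,\qquad h=\lceil\log_2(700\sqrt\rho)\rceil,\qquad
\theta_t=2^{-ht}\sqrt r,\qquad \delta_t=7\sqrt\gamma\,\theta_t .
\]
Node $\ell$ keeps an estimate $\hat X_\ell$ of its block. All parties keep an $n\times r$ matrix $L$ that approximates $U^\star\Sigma^\star$ up to rotation. Given error levels $\theta,\delta$, a \emph{halving step} replaces $\hat X_\ell$ by $Z$, where $(Z,K,\Gamma)$ is any solution of the convex system
\begin{equation}\label{P1}
\begin{gathered}
(Z-X^\star_\ell)_{\Omega^{(0)}}=0,\qquad \|K\|\le2,\qquad \|K\|_{2,\infty}\le2\sqrt\alpha,\qquad \|KL-L\|_F\le2\delta,\\
\|Z-K\hat X_\ell\|_F\le2\theta,\qquad \|Z-K\hat X_\ell\|_{\row}\le2\sqrt\alpha\,\theta,\qquad
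\|\Gamma^\top\|_{2,\infty}\le2\sqrt\beta,\qquad \|Z-L\Gamma\|_{\col}\le2\sqrt\beta\,\delta .
\end{gathered}
\end{equation}
After $T_0$ rounds we set $U_0=\QR(\mathrm{clip}(\QR(L)))$. As in \cite{Yi,AV}, $\mathrm{clip}$ rescales every row of norm above $\sqrt\alpha$ to norm $\sqrt\alpha$.

\subsubsection{Local completion}
Let $S_k$ be the diagonal $0$--$1$ matrix that marks the entries of column $k$ in $\Omega^{(1)}$, and let $y_k=S_kx^\star_k$. We seek the block in the form $(U_0+\Delta)B$, with $U_0^\top\Delta=0$ and $B\in\R^{r\times|\mathcal S_\ell|}$. The node is given a tolerance $\eta$ and a matrix $L$ that summarizes the directions found so far.

Given a current estimate $\hat B$, call a probability law of $(\Delta,B)$ \emph{admissible} if $U_0^\top\Delta=0$ almost surely and, for all $k\in\mathcal S_\ell$,
\begin{subequations}\label{P2}
\begin{gather}
\E\|S_k(U_0b_k+\Delta\hat b_k)-y_k\|^2\le\tfrac{p}{100}\,\E\|b_k-\hat b_k\|^2+\eta^2/q,\label{P2a}\\
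\E[\Delta^\top S_k\Delta]\preceq\tfrac{p}{100}I,\qquad \E[\Delta^\top\Delta]\preceq\tfrac1{100}I,\qquad \E\|B\|_F^2\le2r,\label{P2b}\\
\E\|(U_0+\Delta)U_0^\top L-L\|_F^2\le4\eta^2.\label{P2c}
\end{gather}
\end{subequations}
These conditions are linear in the first two moments of the law, so finding one is an SDP. For a law $\nu$, write $\|Z\|_\nu=(\E_\nu\|Z\|_F^2)^{1/2}$. Let $\zeta=\eta/\sqrt p$. The routine $\textsc{Local}(L,\eta)$ is as follows.
\begin{enumerate}
\item Start from $\hat B=0$. Repeat $\lceil\log_3(r/\eta)\rceil$ times: find an admissible law and replace $\hat B$ by the mean of $B$.
\item For the final $\hat B$, let $\hat\Delta$ be the mean of $\Delta$ under an admissible law. Put $\hat x_k=(U_0+\hat\Delta)\hat b_k$.
\item For each $k$, compute to within $10\zeta$ the value
\[
\phi_k=\max_{\nu\text{ admissible}}\big(\|b_k-\hat b_k\|_\nu^2+\|(\Delta-\hat\Delta)\hat b_k\|_\nu^2\big)^{1/2}.
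\]
\emph{Accept} $k$ if the computed value is at most $200\zeta$. Return the matrix of accepted columns $\hat x_k$.
\end{enumerate}

\subsubsection{Peeling rounds}
With $C_1$ the absolute constant of Lemma \ref{lem:agg}, set
\[
T_1=\lfloor\log_\rho r\rfloor+1,\qquad d_s=\lfloor r/\rho^s\rfloor,\qquad \eta_s=\eps\,(C_1\kappa q)^{s-T_1-1}.
\]
Then $T_1\le T_0$, $d_{T_1}=0$ and $\sum_sd_s\le2r$. Algorithm \ref{alg} lists the whole protocol.

\begin{algorithm}[t]
\caption{FedPeel}\label{alg}
\begin{algorithmic}[1]
\State $L\gets0$, and $\hat X_\ell\gets0$, $F_\ell\gets0$ for all $\ell$
\For{$t=0,\dots,T_0-1$}
\State Node $\ell$: perform halving steps with $\delta=\delta_t$ and $\theta=\theta_t,\theta_t/2,\dots,2\theta_{t+1}$
\State Node $\ell$ to center: $F_\ell\gets\upd_{\theta_{t+1}}(F_\ell,\tp_r(\hat X_\ell))$
\State Center to nodes: $L\gets\upd_{\sqrt\gamma\theta_{t+1}}(L,\tp_r([F_1,\dots,F_\gamma]))$
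\EndFor
\State All: $U_0\gets\QR(\mathrm{clip}(\QR(L)))$ and $L_0\gets0$
\For{$s=0,\dots,T_1-1$}
\State All: $W\gets$ top $r-d_s$ left singular vectors of $L_s$
\State Node $\ell$ to center: $F_\ell\gets\rnd_{\eta_s}\big(\tp_{d_s}((I-WW^\top)\,\textsc{Local}(L_s,\eta_s))\big)$
\State Center to nodes: $F\gets\rnd_{\eta_s}(\tp_{d_s}([F_1,\dots,F_\gamma]))$
\State All: $L_{s+1}\gets[W,F]$
\EndFor
\State All: $U\gets\QR(L_{T_1})$. Node $\ell$: $x_k\gets U(S_kU)^\dagger y_k$ for $k\in\mathcal S_\ell$
\end{algorithmic}
\end{algorithm}

\subsection{FedPeel Guarantee}
\begin{theorem}\label{main}
Let Assumption \ref{incoh} hold, let $\rho\ge2$, and suppose that
\begin{equation}\label{samp}
nq\,p_{tot}\ge C\mu^2r\,(q+\rho\gamma n)\log q .
\end{equation}
Then, with probability at least $1-q^{-10}$, the following holds for all $\eps\in(0,1)$ simultaneously. Algorithm \ref{alg} stops after
\[
T_0+T_1\le2\lceil\log_\rho(2\gamma\kappa^2r)\rceil
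\]
rounds, and its output satisfies
\[
\SD(U,U^\star)\le\eps\qquad\text{and}\qquad\|X-X^\star\|_F\le\eps\|X^\star\| .
\]
In the first $T_0$ rounds together, each node sends and receives $O(nr\log(\rho\gamma\kappa r))$ bits. In the remaining rounds together, it sends at most $2nr$ numbers and receives at most $2nr$ numbers, each of $O(\log(1/\eps)+T_1\log(\kappa q))$ bits. The computation takes $\mathrm{poly}(q,\log(\kappa/\eps))$ arithmetic operations and SVDs.
\end{theorem}

Since $p_{tot}\le1$, condition \eqref{samp} forces $\rho\gamma\le q$. Hence the initialization also fits into $O(nr)$ numbers of the stated length.

\section{Discussion and Proof Main Ideas}\label{sec:disc}

\subsection{Discussion}
The parameter $\rho$ trades samples for rounds. With $\rho=2$, the sample size is optimal whenever $\gamma=O(q/n)$, which includes constant $\gamma$. For wide matrices we can take $\rho=q/(\gamma n)$ at no cost. Thus, if $q\ge\gamma n(2\gamma\kappa r)^c$ for a fixed $c>0$, a constant number of rounds suffices at the optimal sample size. With $\rho=2\gamma\kappa^2r$ there are exactly two rounds.

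The protocol is private in the sense of \cite{AV}. No observed entry or column coefficient is transmitted, and each message is computed from a factor of the Gram matrix of a block of estimated columns. Moreover, the nodes may multiply their columns by secret random signs before starting. This preserves the theorem, and the law of the transcript then does not change when columns of $X^\star$ are negated. So the transcript determines no nonzero column. This is a weak notion of privacy, and we do not claim differential privacy.

The result has three limitations. We treat only noise-free data. Unlike the sample bound of \cite{AV}, condition \eqref{samp} grows with $\gamma$ once $\gamma$ exceeds $q/n$. Finally, the SDPs are far more expensive than gradient steps.

\subsection{Proof outline of Theorem \ref{main}}
Suppose that $d$ directions of the column span are still unknown. By a lemma of Cohen et al.\ \cite{Cohen}, the unknown part of any block has leverage scores at most $\tau$ after at most $d/\tau$ of its columns are scaled down. If $p\gtrsim(\alpha+\tau)\log q$, the node has enough data to recover all its other columns to any accuracy. The scaled columns of all nodes carry total leverage at most $\gamma\beta d/\tau$ in $V^\star$. With $\tau=2\rho\gamma\beta$, they can therefore hide at most $d/\rho$ directions.

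The nodes do not know the scaling, and it can be arbitrarily ill-conditioned. This is why \eqref{P2a} is imposed column by column. The analysis adds these inequalities with the right weights, and the algorithm never needs to find them. The weights depend only on $X^\star$ and the partition, so one sample serves every iteration of every round.

The initialization reuses its sample through Lemma \ref{lem:unif}, which holds uniformly over all errors that \eqref{P1} permits.

\subsection{Proof Novelty}
The new ingredients are the peeling argument, the local program \eqref{P2} with its acceptance test, and the halving step \eqref{P1}. Several tools are borrowed.
\begin{itemize}
\item Replacing quadratic constraints by constraints on moments is the degree-two case of the sum-of-squares method \cite{BS}.
\item Transmitting rounded increments is a classical device \cite{TL}.
\item The proof of Lemma \ref{lem:unif} counts level sets of approximations, as in \cite{HR}. It pays for the corrections at all scales with one potential, a principle used by Burstein, Iosevich and Krause \cite{BIK1,BIK2} for orthonormal systems.
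\item Our potential is the log-determinant that Christiano \cite{Chr} used for online learning. We add a decomposition into rectangles that adapts it to $\|\cdot\|_{\row}$ and $\|\cdot\|_{\col}$.
\end{itemize}

\section{Proving Theorem \ref{main}}\label{sec:proof}

\subsection{Definitions and Expressions}
Let $\tau=2\rho\gamma\beta$. Condition \eqref{samp} says that $p\ge C(\alpha+\tau)\log q$. In particular $p\ge r/n\ge1/q$.

For matrices $F,G$ with $n$ rows, pad both with zero columns to a common width, and let $\dist(F,G)=\min_O\|F-GO\|_F$ over orthogonal $O$. Its square is $\|F\|_F^2+\|G\|_F^2-2\|F^\top G\|_*$, where $\|\cdot\|_*$ is the nuclear norm. So the padding does not matter, and $\dist$ is a pseudometric. It has three further properties.
\begin{itemize}
\item[(D1)] $\|F-G\Gamma\|_F\le\dist(F,G)$ for some $\Gamma$ with $\|\Gamma\|\le1$. Take a block of $O$.
\item[(D2)] $\dist([F_1,\dots,F_\gamma],[G_1,\dots,G_\gamma])^2\le\sum_\ell\dist(F_\ell,G_\ell)^2$. Take $O$ block diagonal.
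\item[(D3)] If $\mathrm{rank}\,G\le d$, then $\dist(\tp_d(F),G)\le2\,\dist(F,G)$. Indeed, $\dist(\tp_d(F),F)\le\dist(F,G)$ by the Eckart--Young theorem.
\end{itemize}
For orthonormal matrices we use the standard bound $\dist(U_1,U_2)\le\sqrt2\,\SD(U_1,U_2)$.

Given $U_0$, define
\[
\Delta^\star=U^\star(U_0^\top U^\star)^{-1}-U_0,\qquad \Lambda=U_0^\top U^\star\Sigma^\star,\qquad B^\star_\ell=U_0^\top X^\star_\ell=\Lambda V^\star_\ell .
\]
Then $U_0^\top\Delta^\star=0$, $(U_0+\Delta^\star)U_0^\top U^\star=U^\star$ and $X^\star_\ell=(U_0+\Delta^\star)B^\star_\ell$.

\subsection{Lemmas for proving Theorem \ref{main}}
Assumption \ref{incoh} is in force throughout. Lemmas \ref{lem:init} and \ref{lem:events}--\ref{lem:agg} also assume \eqref{samp}.

\begin{lemma}[Uniform sampling inequality]\label{lem:unif}
Fix $\ell$ and let $\Omega$ be a Bernoulli sample of rate $p$. With probability at least $1-q^{-20}$, every matrix $M=U^\star A+BV^\star_\ell+N$ satisfies
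\[
p\|M\|_F^2\le C\|M_\Omega\|_F^2+C\log q\,\big(\alpha\|A\|_F^2+\beta\|B\|_F^2+\|N\|_{\row}^2+\|N\|_{\col}^2\big).
\]
\end{lemma}

\begin{lemma}[Initialization]\label{lem:init}
Suppose that $\Omega^{(0)}$ satisfies the inequality of Lemma \ref{lem:unif} at every node. Then \eqref{P1} is always feasible, and after any number $t$ of initialization rounds,
\[
\|\hat X_\ell-X^\star_\ell\|_F\le\theta_t,\qquad \dist(F_\ell,X^\star_\ell)\le3\theta_t,\qquad \dist(L,X^\star)\le\delta_t .
\]
Each message has $O(nrh)$ bits.
\end{lemma}

\begin{lemma}[Warm start]\label{lem:warm}
If $L\in\R^{n\times r}$ and $\dist(L,X^\star)\le1/(100\kappa)$, then $U_0=\QR(\mathrm{clip}(\QR(L)))$ satisfies
\begin{equation}\label{warm}
\|U_0\|_{2,\infty}\le2\sqrt\alpha,\qquad\|\Delta^\star\|_F\le1/50,\qquad\|\Delta^\star\|_{2,\infty}\le4\sqrt\alpha .
\end{equation}
\end{lemma}

\begin{lemma}[Reference weights]\label{lem:ref}
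There are sets $\cG_0=\emptyset,\cG_1,\dots,\cG_{T_1}\subseteq[q]$ and diagonal matrices $0\preceq D_{\ell,s}\preceq I$, none of which depends on the samples or on $\eps$, with the following properties. Let $\Pi_s$ project onto the eigenvectors of $V^\star_{\cG_s}V^{\star\top}_{\cG_s}$ with eigenvalue below $1/2$.
\begin{enumerate}
\item $\mathrm{rank}\,\Pi_s\le d_s$ for $s\le T_1$.
\item For $s<T_1$, all leverage scores of $\Pi_sV^\star_\ell D_{\ell,s}$ are at most $\tau$, and $(D_{\ell,s})_{kk}=1$ for $k\in\cG_{s+1}\cap\mathcal S_\ell$.
\end{enumerate}
\end{lemma}

Call $L\in\R^{n\times r}$ \emph{$(s,\eta)$-accurate} if $\|P_\perp L\|_F\le\eta$ and $\|X^\star_{\cG_s}-L\Gamma\|_F\le\eta$ for some $\Gamma$ with $\|\Gamma\|\le2$.

\begin{lemma}[Sampling events]\label{lem:events}
Fix $U_0$ satisfying \eqref{warm}. With probability at least $1-q^{-11}$ over $\Omega^{(1)}$, for all $k$, $\ell$ and $s<T_1$,
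\begin{gather}
\|S_k\Delta^\star\|^2\le p/400,\qquad \sigma_r(S_kU^\star)^2\ge p/2,\label{E1}\\
\|M_{\Omega^{(1)}}\|_F^2\ge\tfrac p2\|M\|_F^2\quad\text{for all $M$ of the form } U_0A+A'\Pi_sV^\star_\ell D_{\ell,s}.\label{E2}
\end{gather}
\end{lemma}

\begin{lemma}[Local completion]\label{lem:local}
Assume \eqref{warm}--\eqref{E2}. Let $L$ be $(s,\eta)$-accurate, with $s<T_1$ and $\eta<1$. Then an admissible law exists for every $\hat B$. At node $\ell$, $\textsc{Local}(L,\eta)$ accepts every $k\in\cG_{s+1}\cap\mathcal S_\ell$. Every accepted column satisfies $\|\hat x_k-x^\star_k\|\le420\,\eta/\sqrt p$.
\end{lemma}

\begin{lemma}[Aggregation]\label{lem:agg}
There is an absolute constant $C_1\ge40$ for which the following holds. Let $L_s$ be $(s,\eta_s)$-accurate, and let $W$ hold its top $r-d_s$ left singular vectors.
\begin{enumerate}
\item $\sigma_{r-d_s}(L_s)\ge1/(4\kappa)$ if $d_s<r$, and $\|P_\perp W\|_F\le4\kappa\eta_s$.
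\item If $s<T_1$ and \eqref{warm}--\eqref{E2} hold, then $L_{s+1}$ is $(s+1,\eta_{s+1})$-accurate. The matrices transmitted in round $s$ have spectral norm at most $2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Final least squares]\label{lem:ls}
Let $p\ge r/n$ and $\sigma_r(S_kU^\star)^2\ge p/2$ for all $k$. If $\SD(U,U^\star)\le\eps/(10q)$, then the columns $x_k=U(S_kU)^\dagger y_k$ satisfy $\|X-X^\star\|_F\le\eps$.
\end{lemma}

\subsection{Proof of Theorem \ref{main}}
\emph{Accuracy.} With probability at least $1-q^{-19}$, Lemma \ref{lem:unif} holds for $\Omega^{(0)}$ at all nodes. Since $2^{hT_0}\ge700\rho^{T_0/2}\ge700\kappa\sqrt{\gamma r}$, Lemma \ref{lem:init} gives $\dist(L,X^\star)\le\delta_{T_0}\le1/(100\kappa)$. So \eqref{warm} holds. The matrix $U_0$ depends only on $\Omega^{(0)}$. Conditionally on it, \eqref{E1} and \eqref{E2} hold with probability at least $1-q^{-11}$. None of these events involves $\eps$, and the rest of the argument is deterministic.

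The matrix $L_0=0$ is $(0,\eta_0)$-accurate because $\cG_0$ is empty. By induction and Lemma \ref{lem:agg}, $L_{T_1}$ is $(T_1,\eta_{T_1})$-accurate. As $d_{T_1}=0$, the first part of that lemma gives
\[
\SD(U,U^\star)\le4\kappa\eta_{T_1}=4\eps/(C_1q)\le\eps/(10q).
\]
Lemma \ref{lem:ls} then bounds $\|X-X^\star\|_F$.

\emph{Communication.} The initialization costs $O(nrhT_0)=O(nr\log(\rho\gamma\kappa r))$ bits. In peeling round $s$, a message has $nd_s$ entries, and $\sum_snd_s\le2nr$. Each entry lies in $[-2,2]$ on a grid of spacing at least $\eta_0/q$. It therefore takes $O(\log(1/\eps)+T_1\log(\kappa q))$ bits.

\emph{Computation.} The algorithm solves $\mathrm{poly}(q,\log(\kappa/\eps))$ SDPs of size $\mathrm{poly}(q)$. Eliminate their linear equality constraints. Each feasible set then lies in a ball of radius $\mathrm{poly}(q)$. The feasible points exhibited in Secs.~\ref{pf:init} and \ref{pf:local} satisfy \eqref{P1} with a factor $2$ to spare, and \eqref{P2} with slack at least $\eta^2/q$. Add a small multiple of the identity to their positive semidefinite variables. This shows that each feasible set contains a ball of radius $(\eta_0/q)^C$. The ellipsoid method \cite{GLS} therefore finds feasible points, and computes each $\phi_k$ to the required tolerance, in polynomially many operations. \qed

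\section{Proofs of the Lemmas}\label{sec:lem}

\subsection{Proof of Lemma \ref{lem:unif}}
By homogeneity, assume that the expression in parentheses equals $1$. Let $t_i=2^{-i}$ for $0\le i\le i_*:=\lceil\log_2q\rceil$. We approximate $M$ entrywise at each level $t_i$ by a matrix with a short description.

\subsubsection{A cutting procedure}
Let $\mathcal C$ be a compact convex set, and let $\pi$ be a linear map from its ambient space to matrices. Let $\Phi$ be smooth and strictly convex on $\mathcal C$, with $\max\Phi-\min\Phi\le R$ and
\begin{equation}\label{hess}
\nabla^2\Phi(z)[v,v]\ge\|\pi v\|_{\max}^2\qquad\text{for all $z\in\mathcal C$ and all $v$.}
\end{equation}
Fix a target $z^\star\in\mathcal C$. Maintain a convex set that contains $z^\star$, initially $\mathcal C$, and let $z$ be the minimizer of $\Phi$ on it. Go through the levels $i$ in increasing order. While some entry has $|\pi(z^\star-z)_{jk}|>t_i$, record $(j,k,i)$ and the sign $\sigma$ of that entry. Then intersect the current set with $\{z':\sigma\,\pi(z'-z)_{jk}\ge t_i\}$.

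The new minimizer $z^+$ lies in the old set, so $\langle\nabla\Phi(z),z^+-z\rangle\ge0$. By \eqref{hess} and Taylor's theorem, $\Phi(z^+)\ge\Phi(z)+t_i^2/2$. Hence, if $a_i$ records are made at level $i$,
\begin{equation}\label{budget}
\textstyle\sum_ia_it_i^2\le2R .
\end{equation}
At the end of level $i$ we have $\|\pi z-\pi z^\star\|_{\max}\le t_i$. The point $z$ is determined by $(\mathcal C,\pi,\Phi)$ and the records made so far.

\subsubsection{Applying it to the parts of $M$}
For $U^\star A+BV^\star_\ell$, take $\Phi(A,B)=\alpha\|A\|_F^2+\beta\|B\|_F^2$, $\mathcal C=\{\Phi\le1\}$ and $\pi(A,B)=U^\star A+BV^\star_\ell$. Every entry of $\pi(A,B)$ is at most $\sqrt\alpha\|A\|_F+\sqrt\beta\|B\|_F$ in absolute value. So \eqref{hess} holds, and $R=1$.

For $N$, the two norms give factorizations $N_{jk}=\langle u_j,f_k\rangle=\langle g_j,v_k\rangle$ with $\|u_j\|,\|v_k\|\le1$ and $\sum_k\|f_k\|^2+\sum_j\|g_j\|^2\le1$. For $0\le l\le i_*$, put
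\[
\mathcal I_l=\{j:\|g_j\|>t_l/2\},\qquad\mathcal J_l=\{k:\|f_k\|>t_l/2\},\qquad n_l=|\mathcal I_l|+|\mathcal J_l|,
\]
and let $\mathcal I_{-1}=\mathcal J_{-1}=\emptyset$. Summing a geometric series for each index gives $\sum_ln_lt_l^2\le16/3$. Outside $\mathcal I_i\times\mathcal J_i$ we have $|N_{jk}|\le t_i$. The set $\mathcal I_i\times\mathcal J_i$ is the disjoint union, over $l\le i$, of the rectangles
\[
\mathcal I_l\times(\mathcal J_l\setminus\mathcal J_{l-1})\qquad\text{and}\qquad(\mathcal I_l\setminus\mathcal I_{l-1})\times\mathcal J_{l-1}.
\]
On the first rectangle $\|f_k\|\le t_l$, and on the second $\|g_j\|\le t_l$. So on each of them, $N$ is $t_l$ times the off-diagonal block of a Gram matrix in $\mathcal C=\{Z\succeq0:\ Z_{aa}\le1\text{ for all }a\}$. This Gram matrix has size at most $n_l$.

Let $\pi Z$ be $t_l$ times that block, and let $\Phi(Z)=-4t_l^2\log\det(I+Z)$. With $G=I+Z$, for every symmetric $H$ and all indices $a,b$,
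\[
\nabla^2\Phi(Z)[H,H]=4t_l^2\|G^{-1/2}HG^{-1/2}\|_F^2\ge\frac{4t_l^2H_{ab}^2}{G_{aa}G_{bb}}\ge t_l^2H_{ab}^2 .
\]
Thus \eqref{hess} holds. Hadamard's inequality gives $0\le\log\det G\le n_l\log2$, so we may take $R=3n_lt_l^2$. Run the procedure on this rectangle for the levels $l,\dots,i_*$. The values of $R$ over all runs sum to at most $1+6\cdot16/3=33$.

\subsubsection{Descriptions}
Let $M_i$ be the sum of the outputs of all runs at the end of level $i$, using only the rectangles with $l\le i$. Then $\|M-M_i\|_{\max}\le2t_i$.

The matrix $M_i$ is determined by $i$ and a list of symbols. The list contains each index in $\mathcal I_i$ and $\mathcal J_i$ with the level at which it first appears, and each record of level at most $i$ with the name of its run. The symbols come from a fixed alphabet of size at most $q^C$, and the decoding rule does not involve $M$ or $\Omega$. By \eqref{budget}, the lengths $s_i$ of the lists satisfy
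\[
\textstyle\sum_is_it_i^2\le\frac{16}3+\frac43\cdot2\cdot33\le100 .
\]

\subsubsection{Union bound}
For a fixed set $\mathcal E$ of entries, $\E e^{-|\Omega\cap\mathcal E|}\le e^{-p|\mathcal E|/2}$. So $p|\mathcal E|/2>|\Omega\cap\mathcal E|+x$ has probability at most $e^{-x}$. Apply this to $\mathcal E_i=\{(j,k):|(M_i)_{jk}|\ge3t_i\}$, for every level and every possible list, with $x=C(s_i+1)\log q$. With probability at least $1-q^{-20}$, for all $M$ and $i$,
\[
p|\mathcal E_i|\le2|\Omega\cap\mathcal E_i|+C(s_i+1)\log q .
\]
Entries in $\mathcal E_i$ have $|M_{jk}|\ge t_i$, so $\sum_it_i^2|\Omega\cap\mathcal E_i|\le\frac43\|M_\Omega\|_F^2$.

Conversely, $\|M\|_{\max}\le\sqrt3$. An entry with $|M_{jk}|\ge5t_{i_*}$ therefore has $5t_i\le|M_{jk}|<10t_i$ for some $i$, and then it lies in $\mathcal E_i$. The other entries contribute at most $25$ to $\|M\|_F^2$. Hence
\[
p\|M\|_F^2\le25+100\,p\textstyle\sum_it_i^2|\mathcal E_i|\le C\|M_\Omega\|_F^2+C\log q .
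\]

\subsection{Proof of Lemma \ref{lem:init}}\label{pf:init}
The three bounds hold at $t=0$ because $\|X^\star\|_F\le\sqrt r$. Consider a halving step that starts with $\|\hat X_\ell-X^\star_\ell\|_F\le\theta$ and $\dist(L,X^\star)\le\delta$. By (D1), $\|P_\perp L\|_F\le\delta$, and $X^\star=L\Gamma_0+E_0$ with $\|\Gamma_0\|\le1$ and $\|E_0\|_F\le\delta$.

\subsubsection{Feasibility}
Let $Q=V^{\star\top}V^\star_\ell$. Its columns have norm at most $\sqrt\beta$, and $X^\star_\ell=X^\star Q$. Take $Z=X^\star_\ell$, $K=P$ and $\Gamma=\Gamma_0Q$. Then $Z-K\hat X_\ell=P(X^\star_\ell-\hat X_\ell)$ and $Z-L\Gamma=E_0Q$. By \eqref{norms}, every inequality in \eqref{P1} holds with a factor $2$ to spare.

\subsubsection{Contraction}
Let $(Z,K,\Gamma)$ be any solution. Put
\[
G=Z-KX^\star_\ell,\qquad A=U^{\star\top}G,\qquad N=P_\perp G,\qquad B=(K-I)U^\star\Sigma^\star .
\]
Then $Z-X^\star_\ell=U^\star A+BV^\star_\ell+N$. Since $G=(Z-K\hat X_\ell)+K(\hat X_\ell-X^\star_\ell)$, we have $\|G\|_F\le4\theta$ and $\|G\|_{\row}\le4\sqrt\alpha\theta$. Hence $\|A\|_F\le4\theta$ and $\|N\|_{\row}\le\|G\|_{\row}+\|PG\|_{\row}\le8\sqrt\alpha\theta$. Next,
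\[
\|B\|_F=\|(K-I)(L\Gamma_0+E_0)\|_F\le2\delta+3\delta=5\delta .
\]
Finally, $N=P_\perp(Z-L\Gamma)+(P_\perp L)\Gamma-(P_\perp B)V^\star_\ell$, so $\|N\|_{\col}\le9\sqrt\beta\delta$ by \eqref{norms}.

The matrix $Z-X^\star_\ell$ vanishes on $\Omega^{(0)}$. The schedule ensures $\delta\le7\sqrt\gamma\,2^h\theta\le C\sqrt{\rho\gamma}\,\theta$. Lemma \ref{lem:unif} and \eqref{samp} give
\[
\|Z-X^\star_\ell\|_F^2\le\frac{C\log q}{p}(\alpha\theta^2+\beta\delta^2)\le\frac{C(\alpha+\tau)\log q}{p}\,\theta^2\le\frac{\theta^2}4 .
\]
So the $h$ steps of a round reduce the error from $\theta_t$ to $\theta_{t+1}$.

\subsubsection{Messages}
By (D3), $\tp_r(\hat X_\ell)$ is within $2\theta_{t+1}$ of $X^\star_\ell$ in $\dist$. After rounding, the new $F_\ell$ is within $3\theta_{t+1}$. By (D2) and (D3), $\tp_r([F_1,\dots,F_\gamma])$ is within $6\sqrt\gamma\theta_{t+1}$ of $X^\star$, so the new $L$ is within $\delta_{t+1}$. By the triangle inequality, each increment has Frobenius norm at most $13\cdot2^h$ times its rounding tolerance. It thus costs $O(nrh)$ bits.

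\subsection{Proof of Lemma \ref{lem:warm}}
This is the clipping argument of \cite{Yi,AV}. By (D1), $\sigma_r(L)\ge0.99/\kappa$ and $\|P_\perp L\|_F\le0.01/\kappa$. So $\SD(\QR(L),U^\star)\le1/99$, and $\|\QR(L)-U^\star O\|_F\le0.015$ for some orthogonal $O$. Clipping is the projection onto a convex set that contains $U^\star O$, so it preserves this bound.

The clipped matrix therefore has smallest singular value at least $0.985$. Hence $\|U_0\|_{2,\infty}\le2\sqrt\alpha$ and $\SD(U_0,U^\star)\le0.016$. It follows that $\|(U_0^\top U^\star)^{-1}\|\le1.01$. The row bound on $\Delta^\star$ now follows from its definition. The Frobenius bound follows from $\Delta^\star=(I-U_0U_0^\top)U^\star(U_0^\top U^\star)^{-1}$.

\subsection{Proof of Lemma \ref{lem:ref}}
We use the reweighting lemma of \cite{Cohen}: if $G$ has rank at most $d$, there is a diagonal $0\preceq D\preceq I$, with at most $d/\tau$ diagonal entries different from $1$, such that all leverage scores of $GD$ are at most $\tau$.

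For completeness, here is a proof. For $\lambda>0$, let $H(t)=\lambda I+\sum_kt_kg_kg_k^\top$. Minimize $\log\det H(t)-\tau\sum_k\log t_k$ over $t_k\in(0,1]$. At a minimizer, $t_kg_k^\top H(t)^{-1}g_k\le\tau$, with equality if $t_k<1$. These numbers sum to at most $d$, so at most $d/\tau$ of the $t_k$ are below $1$. Also, $t_kg_kg_k^\top\preceq\tau H(t)$. Let $\lambda\to0$ along a sequence on which $t$ converges and $\{k:t_k<1\}$ is constant, and take $D=\mathrm{diag}(\sqrt{t_k})$.

Now argue by induction, starting from $\Pi_0=I$ and $d_0=r$. Apply the reweighting lemma to each $\Pi_sV^\star_\ell$ to obtain $D_{\ell,s}$. Let $\cG_{s+1}$ be the set of all columns of weight $1$. At most $\gamma d_s/\tau$ columns lie outside it. Therefore the positive semidefinite matrix $I-V^\star_{\cG_{s+1}}V^{\star\top}_{\cG_{s+1}}$ has trace at most $\beta\gamma d_s/\tau=d_s/(2\rho)$. It has at most $d_s/\rho\le r/\rho^{s+1}$ eigenvalues above $1/2$. So $\mathrm{rank}\,\Pi_{s+1}\le d_{s+1}$.

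\subsection{Proof of Lemma \ref{lem:events}}\label{pf:events}
We use the matrix Chernoff inequality \cite[Thm.~1.1]{Tropp} in the following form. Let $Y$ be a sum of independent positive semidefinite $m\times m$ matrices of norm at most $R$. Suppose that the eigenvalues of $\E Y$ lie in $[a,b]$. Then
\[
\Pr[\lambda_{\min}(Y)\le a/2]\le me^{-a/(8R)},\qquad\Pr[\lambda_{\max}(Y)\ge t]\le m2^{-t/R}\quad\text{for }t\ge2eb .
\]
For $\Delta^{\star\top}S_k\Delta^\star$, take $R=16\alpha$, $b=p/2500$ and $t=p/400$. For $U^{\star\top}S_kU^\star$, take $R=\alpha$ and $a=p$.

The matrices in \eqref{E2} form a subspace. The projection of the $(j,k)$ matrix unit onto it has squared norm at most the squared norm of row $j$ of $U_0$ plus the $k$th leverage score of $\Pi_sV^\star_\ell D_{\ell,s}$ \cite{CR}. So the inequality applies to the sampling operator compressed to this subspace, with $R=4\alpha+\tau$, $a=p$ and $m\le q^2$. There are at most $2q+q^2$ events in all, and $p\ge C(\alpha+\tau)\log q$. A union bound finishes the proof.

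\subsection{Proof of Lemma \ref{lem:local}}\label{pf:local}
Write $\Omega=\Omega^{(1)}$, $D=D_{\ell,s}$, $\Pi=\Pi_s$, $V=V^\star_\ell$ and $B^\star=B^\star_\ell$.

\subsubsection{The truth is admissible}
Consider the point mass at $(\Delta^\star,B^\star)$. Its residual in \eqref{P2a} is $S_k\Delta^\star(\hat b_k-b^\star_k)$. So \eqref{P2a} and \eqref{P2b} follow from \eqref{warm}, \eqref{E1} and $\|B^\star\|_F^2\le r$. The matrix $(U_0+\Delta^\star)U_0^\top-I$ annihilates $U^\star$ and has norm at most $1.02$. Hence
\begin{equation}\label{truthL}
\|(U_0+\Delta^\star)U_0^\top L-L\|_F\le1.02\|P_\perp L\|_F\le1.02\eta,
\end{equation}
which gives \eqref{P2c}.

Consequently, $\|b^\star_k-\hat b_k\|^2+\|(\Delta^\star-\hat\Delta)\hat b_k\|^2\le\phi_k^2$. Since
\[
\hat x_k-x^\star_k=(U_0+\Delta^\star)(\hat b_k-b^\star_k)+(\hat\Delta-\Delta^\star)\hat b_k,
\]
every accepted column has error at most $2\phi_k\le420\zeta$.

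\subsubsection{The known directions}
Let $\nu$ be any law that is admissible for $\hat B$. Put $H=\Delta-\Delta^\star$, $A=B-B^\star$ and $E=\hat B-B^\star$. The matrix $E$ is not random under $\nu$.

By \eqref{P2b} and \eqref{warm}, $\|HG\|_\nu\le\|G\|_F$ for every fixed $G$. By \eqref{P2c} and \eqref{truthL}, $\|HU_0^\top L\|_\nu\le4\eta$. As $L$ is $(s,\eta)$-accurate,
\[
\|H\Lambda V^\star_{\cG_s}\|_\nu=\|HU_0^\top X^\star_{\cG_s}\|_\nu\le2\cdot4\eta+\eta=9\eta .
\]
Since $V^\star_{\cG_s}V^{\star\top}_{\cG_s}\succeq\frac12(I-\Pi)$, we obtain
\begin{equation}\label{known}
\|H\Lambda(I-\Pi)\|_\nu\le13\eta .
\end{equation}

\subsubsection{Weighted contraction}
Let $M=U_0AD+H\Lambda\Pi VD$. This matrix has the form in \eqref{E2}. Its two terms are orthogonal because $U_0^\top H=0$. From $U_0B+\Delta\hat B-X^\star_\ell=U_0A+H\Lambda V+\Delta E$ we get
\[
M=(U_0B+\Delta\hat B-X^\star_\ell)D-\Delta ED-H\Lambda(I-\Pi)VD .
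\]
We bound the restrictions of these three terms to $\Omega$ in the norm $\|\cdot\|_\nu$. Multiplying \eqref{P2a} by $D_{kk}^2$ and summing over $k$ bounds the first by $\frac{\sqrt p}{10}\|(A-E)D\|_\nu+\eta$. By \eqref{P2b}, the second is at most $\frac{\sqrt p}{10}\|ED\|_F$. By \eqref{known}, the third is at most $13\eta$. Using \eqref{E2} and $\|AD\|_\nu\le\|M\|_\nu$,
\[
\sqrt{p/2}\,\|M\|_\nu\le\tfrac{\sqrt p}{10}\big(\|M\|_\nu+2\|ED\|_F\big)+14\eta .
\]
Rearranging,
\begin{equation}\label{contr}
\|M\|_\nu\le\tfrac13\|ED\|_F+24\zeta .
\end{equation}
The next value of $E$ is $\E_\nu A$, and $\|(\E_\nu A)D\|_F\le\|M\|_\nu$. Initially $\|ED\|_F\le\sqrt r$. So the final $\hat B$ has $\|ED\|_F\le\eta+36\zeta\le37\zeta$.

\subsubsection{Acceptance}
By \eqref{contr}, every law that is admissible for the final $\hat B$ has $\|M\|_\nu\le37\zeta$. Let $k\in\cG_{s+1}\cap\mathcal S_\ell$, so that $D_{kk}=1$. Then $\|b_k-\hat b_k\|_\nu\le74\zeta$, and
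\[
\|H\hat b_k\|_\nu\le\|H\Lambda\Pi v^\star_k\|_\nu+\|H\Lambda(I-\Pi)v^\star_k\|_\nu+\|H(\hat b_k-b^\star_k)\|_\nu\le(37+13+37)\zeta=87\zeta .
\]
By Jensen's inequality, also $\|(\hat\Delta-\Delta^\star)\hat b_k\|\le87\zeta$. Hence $\phi_k\le(74^2+174^2)^{1/2}\zeta\le190\zeta$, and $k$ is accepted.

\subsection{Proof of Lemma \ref{lem:agg}}
Write $\eta=\eta_s$ and $d=d_s$, and note that $\eta\le1/(5\kappa)$.

For the first part we may assume $d<r$. By Lemma \ref{lem:ref}, $\sigma_{r-d}(X^\star_{\cG_s})\ge1/(\sqrt2\kappa)$. Therefore $2\sigma_{r-d}(L_s)\ge1/(\sqrt2\kappa)-\eta\ge1/(2\kappa)$. This gives $\|P_\perp W\|_F\le4\kappa\|P_\perp L_s\|_F\le4\kappa\eta$.

For the second part, let $\bar W$ be an orthonormal basis of the span of $PW$. It has $r-d$ columns because $4\kappa\eta<1$. Moreover $\|WW^\top-\bar W\bar W^\top\|_F\le\sqrt2\|P_\perp W\|_F\le6\kappa\eta$.

Let $\cA$ be the set of all accepted columns. By Lemma \ref{lem:local} and $p\ge1/q$, we have $\cA\supseteq\cG_{s+1}$ and $\|\hat X_{\cA}-X^\star_{\cA}\|_F\le420q\eta$. The matrix $R=(I-\bar W\bar W^\top)X^\star_{\cA}$ has rank at most $d$, norm at most $1$, and $P_\perp R=0$. It satisfies
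\[
\|(I-WW^\top)\hat X_{\cA}-R\|_F\le420q\eta+6\kappa\eta .
\]
Apply (D3) at each node, then (D2), then (D3) at the center. The roundings add at most $(2\sqrt\gamma+1)\eta$. So both $[F_1,\dots,F_\gamma]$ and $F$ are within $C\kappa q\eta$ of $R$ in $\dist$. By (D1), $\|P_\perp F\|_F\le C\kappa q\eta$, and there is $\Gamma'$ with $\|\Gamma'\|\le1$ such that
\[
X^\star_{\cA}=\bar W\bar W^\top X^\star_{\cA}+R=[W,F]\begin{bmatrix}W^\top X^\star_{\cA}\\ \Gamma'\end{bmatrix}+E',\qquad\|E'\|_F\le C\kappa q\eta .
\]
The coefficient matrix has norm at most $\sqrt2$. Restrict this identity to the columns in $\cG_{s+1}$. The constants above do not depend on $C_1$, so a large enough $C_1$ makes $[W,F]$ $(s+1,\eta_{s+1})$-accurate. The transmitted matrices then have norm at most $1+\eta_{s+1}\le2$.

\subsection{Proof of Lemma \ref{lem:ls}}
Let $\omega=\SD(U,U^\star)$, so that $\omega\le\sqrt p/10$. Then $\sigma_r(S_kU)\ge\sqrt{p/2}-\sqrt2\omega\ge\sqrt p/2$. Put $z_k=(I-UU^\top)x^\star_k$, which has norm at most $\omega\|x^\star_k\|$. We have $x_k-x^\star_k=U(S_kU)^\dagger S_kz_k-z_k$. Thus $\|X-X^\star\|_F\le3\omega\sqrt{r/p}\le3\omega\sqrt n\le\eps$.

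\section{Guarantee for a Fast Two-Round Variant}\label{sec:fast}
If we allow a sample size quadratic in $r$ and fresh samples in each local iteration, as \cite{AV} does, the nodes can find column weights explicitly. No SDP is then needed.

In this section, let $\tau=4\gamma r\beta$ and $T_2=\lceil C\log(\kappa q/\eps)\rceil$. Split the data into $\Omega^{(0)}$, of rate $p=p_{tot}/2$, and $\Omega^{(1)},\dots,\Omega^{(T_2)}$, of rate $p'=p/T_2$.

\emph{Round one.} Node $\ell$ sends $F_\ell=\tp_r((X^\star_\ell)_{\Omega^{(0)}}/p)$. The center forms $L=\tp_r([F_1,\dots,F_\gamma])$ and broadcasts $U_0=\QR(\mathrm{clip}(\QR(L)))$.

\emph{Local iterations.} Let $\mathcal D=\{\Delta:U_0^\top\Delta=0,\ \|\Delta\|_F\le1/50\}$. Each node starts from $\Delta=0$, $B=0$ and $D=I$. In iteration $i=1,\dots,T_2$, it \emph{flags} the columns whose leverage score in $BD$ exceeds $\tau$. Let $J$ be the diagonal indicator matrix of the unflagged columns. The node computes
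\begin{gather*}
G=(X^\star_\ell-(U_0+\Delta)B)_{\Omega^{(i)}}/p',\qquad D^+=JD+(I-J)D/20,\qquad B^+=B+U_0^\top G,\\
\Delta^+\in\arg\min_{\Delta'\in\mathcal D}\|(\Delta'-\Delta)BD^+-GJD\|_F .
\end{gather*}

\emph{Round two.} Each node keeps the columns of $(U_0+\Delta)B$ that were flagged at most $T_2/2$ times, and sends $\tp_r$ of this matrix. The center forms $L$ as before and broadcasts $U=\QR(L)$. The nodes finish by least squares on $\Omega^{(0)}$.

\begin{theorem}\label{fast}
Let Assumption \ref{incoh} hold, let $0<\eps\le1/2$, and suppose that
\[
nq\,p_{tot}\ge C\gamma\mu^2r^2q\,\big(\kappa^2\log q+\log(1/\eps)\big).
\]
With probability at least $1-q^{-10}$, the two-round protocol gives $\SD(U,U^\star)\le\eps$ and $\|X-X^\star\|_F\le\eps\|X^\star\|$. Each node sends $2nr$ numbers and receives $2nr$ numbers. For blocks of equal size, the expected work of a node is one rank-$r$ SVD of its data, $T_2$ scalar root computations, and $O(nqp_{tot}\,r^2/\gamma)$ further operations. The center uses $O(n\gamma^2r^2)$ operations.
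\end{theorem}

The proof is in Appendix \ref{app:fast}. For constant $\gamma$, the hypothesis follows from that of the main theorem of \cite{AV}, up to the value of $C$. The round, communication and computation bounds of that theorem each fall by a factor of order $\kappa^2\log(1/\eps)$. As in \cite{AV}, this comparison leaves out the initial SVD.

\section{A Lower Bound on Communication}\label{sec:low}
The following bound is a volume argument in the style of \cite{TL}. It is proved in Appendix \ref{app:low}.

\begin{proposition}\label{low}
Let $n\ge2r$ and $\eps\le1/9$. Consider a protocol, with any number of rounds, in which the center receives at most $b$ bits in prefix-free messages. Suppose that, for every $X^\star$ with $\mu=2$ and $\kappa=1$, the center outputs $U$ with $\SD(U,U^\star)\le\eps$ with probability at least $1/2$. Then, even if $p_{tot}=1$,
\[
b\ge\tfrac12nr\log_2\tfrac1{9\eps}-2 .
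\]
\end{proposition}

For constant $\gamma$, the bit count of Theorem \ref{main} is therefore optimal up to a constant factor when $\eps\le(\kappa q)^{-T_1}$.

For larger $\eps$, one may instead run only the initialization, with $\rho=2$, until $\delta_t\le\eps/(2\kappa)$. By Lemma \ref{lem:init} and (D1), both $[\hat X_1,\dots,\hat X_\gamma]$ and $\QR(L)$ then have error at most $\eps$. This takes $O(\log(2\gamma\kappa r/\eps))$ rounds of $O(nr)$ bits each, at the same sample size.

\section{Conclusions}
We showed that federated LRMC can reach any accuracy in a number of rounds that depends only on $\gamma$, $\kappa$ and $r$, with $O(nr)$ numbers exchanged per node. For $\gamma=O(q/n)$, this needs no more samples, in order, than centralized recovery. We do not know whether the logarithmic number of rounds is necessary at that sample size, or whether it can be attained there with nearly linear local computation. The noisy case is also open.

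\appendices
\section{Proof of Theorem \ref{fast}}\label{app:fast}
The hypothesis gives $p\ge C\gamma\kappa^2r\alpha\log q$ and $p'\ge C(\alpha+\tau)$.

\subsection{Round one}
Every row and column of $X^\star_\ell$ has squared norm at most $\alpha$, and every entry is at most $\alpha$ in absolute value. So $(X^\star_\ell)_{\Omega^{(0)}}/p-X^\star_\ell$ is a sum of independent centered matrices, with norm bound $R$ and variance parameter $v$ both at most $\alpha/p$. The matrix Bernstein inequality \cite[Thm.~1.6]{Tropp} bounds the probability that its norm exceeds $t$ by $2q\exp(-t^2/(2v+2Rt/3))$. With probability at least $1-q^{-12}$, this norm is therefore at most $C\sqrt{\alpha\log q/p}$ at all nodes.

The best rank-$r$ approximation differs from $X^\star_\ell$ by a matrix of rank at most $2r$ and at most twice this norm. By (D2) and (D3),
\[
\dist(L,X^\star)\le C\sqrt{\gamma r\alpha\log q/p}\le1/(100\kappa).
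\]
Hence \eqref{warm} holds, and $\Delta^\star\in\mathcal D$.

\subsection{One local iteration}
Condition on all earlier samples, and write $B^\star=B^\star_\ell$. Put
\[
e=\|(B-B^\star)D\|_F,\qquad f=\|(\Delta-\Delta^\star)BD\|_F,\qquad Z=X^\star_\ell-(U_0+\Delta)B .
\]
Since $Z=(U_0+\Delta^\star)(B^\star-B)-(\Delta-\Delta^\star)B$, we have $\|ZD\|_F\le2(e+f)$. The entries of $G-Z$ are independent and centered, with variances at most $Z_{jk}^2/p'$. As $B^+-B^\star=U_0^\top(G-Z)$,
\[
\E(e^+)^2\le4\alpha\|ZD\|_F^2/p' .
\]

Let $Q$ be the projector onto the row space of $BD^+$, and let $P_0=I-U_0U_0^\top$. Since $B(D^+)^2B^\top\succeq BD^2B^\top/400$, every unflagged column has $Q_{kk}\le400\tau$. So $\xi=\|(G-Z)JDQ\|_F$ satisfies $\E\xi^2\le400\tau\|ZD\|_F^2/p'$.

The matrix $\Delta^+BD^+$ is the projection of $\Delta BD^++GJD$ onto the convex set $\{\Delta'BD^+:\Delta'\in\mathcal D\}$. This set contains $\Delta^\star BD^+$ and lies in the subspace $\{Y:Y=P_0YQ\}$. Projections are nonexpansive, so
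\[
\|(\Delta^+-\Delta^\star)BD^+\|_F\le\big\|\big[(\Delta-\Delta^\star)BD^++P_0GJD\big]Q\big\|_F .
\]
The bracket equals
\[
\tfrac1{20}(\Delta-\Delta^\star)B(I-J)D+\Delta^\star(B^\star-B)JD+P_0(G-Z)JD .
\]
We also have $\|\Delta^+-\Delta^\star\|\le1/25$ and $\|(B^+-B)D^+\|_F\le e+e^+$. Therefore
\[
f^+\le\frac f{20}+\frac e{50}+\xi+\frac{e+e^+}{25}.
\]
Taking expectations,
\[
\E(e^++f^+)\le\big(0.06+C\sqrt{(\alpha+\tau)/p'}\big)(e+f)\le(e+f)/10 .
\]

\subsection{Round two}
Initially $e+f\le\sqrt r$. A kept column has final weight at least $20^{-T_2/2}\ge5^{-T_2}$. So the expected Frobenius error of the kept columns at a node is at most $2\sqrt r\,2^{-T_2}$. Let $\cA$ be the set of all kept columns. By Markov's inequality, their total Frobenius error is at most $\eps/(100\kappa q)$ with probability at least $1-q^{-12}$.

Leverage scores sum to at most $r$, so an iteration flags at most $r/\tau$ columns. A node therefore discards at most $2r/\tau$ columns, and all nodes together discard at most $1/(2\beta)$. Thus $V^\star_{\cA}V^{\star\top}_{\cA}\succeq I/2$ and $\sigma_r(X^\star_{\cA})\ge1/(\sqrt2\kappa)$.

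By (D2) and (D3), $\dist(L,X^\star_{\cA})\le\eps/(25\kappa q)$. By (D1), $\sigma_r(L)\ge1/(2\kappa)$ and $\SD(U,U^\star)\le\eps/(10q)$. As in Sec.~\ref{pf:events}, the sample $\Omega^{(0)}$ satisfies the hypothesis of Lemma \ref{lem:ls} with probability at least $1-q^{-12}$. That lemma bounds $\|X-X^\star\|_F$.

\subsection{Computation}
With $Y=BD^+$, a minimizer is
\[
\Delta^+=P_0(\Delta Y+GJD)Y^\top(YY^\top+\lambda I)^\dagger,
\]
where $\lambda\ge0$ is the smallest value for which this matrix has Frobenius norm at most $1/50$. Finding $\lambda$ is the scalar root computation. Apart from it, an iteration costs $O(r)$ per sampled entry plus $O(qr^2)$, since the iterates are kept in factored form. The final least squares costs $O(r^2)$ per sampled entry. The bound for a node follows because $qT_2=O(nqp_{tot}/\gamma)$. The center computes two SVDs of $n\times\gamma r$ matrices. \qed

\section{Proof of Proposition \ref{low}}\label{app:low}
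Let $n_1=r\lfloor n/(2r)\rfloor\in[n/4,n/2]$ and $N=(n-n_1)r\ge nr/2$. Let $U_1\in\R^{n_1\times r}$ be a stack of identity matrices, scaled to have orthonormal columns. Draw $G\in\R^{(n-n_1)\times r}$ uniformly from the cube $[-N^{-1/2},N^{-1/2}]^N$, so that $\|G\|_F\le1$. Put
\[
U_G=\begin{bmatrix}U_1\\G\end{bmatrix}(I+G^\top G)^{-1/2},\qquad X^\star=U_G\,[I,\dots,I,0]/\sqrt{\lfloor q/r\rfloor},
\]
with $\lfloor q/r\rfloor$ identity blocks. This matrix has $\kappa=1$ and satisfies Assumption \ref{incoh} with $\mu=2$.

For $G'$ in the cube, the matrix $[-G'U_1^\top,\ I]$ annihilates $U_{G'}$ and has norm at most $\sqrt2$. It maps $U_G(I+G^\top G)^{1/2}$ to $G-G'$. Hence $\|G-G'\|_F\le2\,\SD(U_{G'},U_G)$.

The set of $G$ for which a fixed output is $\eps$-accurate thus lies in a ball of radius $4\eps$. This ball has volume at most $(2\pi e/N)^{N/2}(4\eps)^N$, which is at most $(9\eps)^N$ times the volume of the cube. Fix the sampled positions and all the random coins. The center then has fewer than $2^{b+1}$ possible outputs. Averaging gives $1/2\le2^{b+1}(9\eps)^N$, which proves the claim. \qed

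\end{document}
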